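# The Cost of the Auxiliary Variables in a Variational-like Inequality for Multifunctions

Claude

*Autonomous unpublished manuscript*

We determine how many evaluations of a Lipschitz map $M(x,y)$ are needed to solve the variational-like inequality of Parida and Sen to accuracy $\varepsilon$. Here $x\in R^n$ and $y\in V(x)\subset R^p$ lie in unit cubes, $n$ and $p$ are fixed, and $V$ is known. For $n\ge3$ the worst-case number has order $\varepsilon^{-(n+p-1)}$. If $y$ need only lie in the convex hull of the values of $V$ at points within $\varepsilon$ of $x$, then for $n\ge2$ the exponent is $\min\{n+p-1,\,2n-2\}$, except that it is $3/2$ for $(n,p)=(2,1)$. The upper bounds are deterministic, and the lower bounds hold for randomized algorithms. We apply the results to variational inequalities that are monotone in some of their variables.

## 1. Introduction

Let $S\subset R^n$ be nonempty, compact and convex, let $C\subset R^p$ be closed and convex, and let $V$ be an upper semicontinuous multifunction from $S$ to $C$ with nonempty compact convex values. For maps $M:S\times C\to R^n$ and $\eta:S\times S\to R^n$, the variational-like inequality of Parida and Sen [1] asks for $x\in S$, $y\in V(x)$ with

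$$\langle M(x,y),\eta(u,x)\rangle\ge0\qquad\text{for all } u\in S. \tag{1}$$

By [1, Theorem 2], a solution exists if $M$ and $\eta$ are continuous, $\eta(x,x)=0$, and the left side of (1) is quasiconvex in $u$ for each $(x,y)\in S\times C$. The sets $M(x,V(x))$ need not be convex, and the proof applies Kakutani's theorem in $R^{n+p}$, although $u$ has only $n$ coordinates. We ask how much of the cost of this larger dimension can be avoided.

We keep the above hypotheses throughout and write $|\cdot|$ for the maximum norm. We also assume that $n\ge2$, $S\subset[0,1]^n$, $C=[0,1]^p$, and that $M$ and $\eta$ are 1-Lipschitz and bounded by 1. A pair $(x,y)\in S\times C$ is *good* if

$$\langle M(x,y),\eta(u,x)\rangle\ge-\varepsilon\qquad\text{for all } u\in S. \tag{2}$$

A good pair is an *$\varepsilon$-solution* if $y\in V(x)$, and a *relaxed $\varepsilon$-solution* if $y$ belongs to

$$V_\varepsilon(x)=\operatorname{conv}\bigcup\{V(x'):x'\in S,\ |x'-x|\le\varepsilon\}.$$

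In both cases, limit points as $\varepsilon\to0$ solve (1).

An algorithm knows $S,V,\eta,\varepsilon$ and learns about $M$ by evaluating it at points of $S\times C$. Only these evaluations are counted, in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Constants depend only on $n$ and $p$, and $\varepsilon$ is sufficiently small.

For $p=0$, $S$ a cube and $\eta(u,x)=u-x$, this is the approximate Brouwer problem. Its complexity is $\Theta(\varepsilon^{-(n-1)})$, by Hirsch, Papadimitriou and Vavasis [2] and Chen and Deng [3] for deterministic algorithms, and by Chen and Teng [4] for randomized ones. For Hausdorff-Lipschitz multifunctions, Kakutani fixed points and generalized quasi-variational inequalities are PPAD-complete [5, 6]. None of these results determines the dependence of (2) on $p$.

We prove that the complexity of finding an $\varepsilon$-solution is $\Theta(\varepsilon^{-(n+p-1)})$ whenever $n\ge3$. Thus the passage to $R^{n+p}$ in [1] cannot be improved upon, even for $n=3$. For relaxed solutions and all $n\ge2$, the complexity is $\Theta(\varepsilon^{-\kappa(n,p)})$, where

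$$\kappa(n,p)=\begin{cases}3/2,&(n,p)=(2,1),\\ \min\{n+p-1,\ 2n-2\},&\text{otherwise.}\end{cases} \tag{3}$$

The lower bounds hold already for $S=[0,1]^n$ and $\eta(u,x)=u-x$, with a multifunction that depends on $\varepsilon$. For unrelaxed solutions with $n=2$ and $p\ge2$, we show only that the exponent lies between $2$ and $p+1$.

Section 2 contains the algorithms. In Section 3 we show that the end of a path in a certain network is hard to find. In Section 4 we fold the graph of $V$ so that it carries this network. Section 5 treats partially monotone variational inequalities.

## 2. Upper Bounds

Put $Q=[-1,2]^n$, $h=\varepsilon/(2n)$ and $\varphi(x,y,u)=\langle M(x,y),\eta(u,x)\rangle$. Then $\varphi$ is $2n$-Lipschitz in $(x,y)$. The Euclidean projection $r:Q\to S$ satisfies $|r(x)-r(x')|\le n|x-x'|$.

A *test scheme* is a triangulation of $Q$, with a pair $\xi_\omega=(x_\omega,y_\omega)\in S\times C$ for each vertex $\omega$, such that

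$$|\xi_\omega-\xi_{\omega'}|\le h,\qquad |x_\omega-r(x)|\le h \tag{4}$$

whenever $\omega,\omega'$ are vertices of a simplex containing $x$. To *test* $\omega$ is to evaluate $M(\xi_\omega)$. This tells us whether $\xi_\omega$ is good and gives, by a fixed rule, a minimizer $u_\omega$ of $\varphi(\xi_\omega,\cdot)$ on $S$. Let $u:Q\to S$ interpolate the $u_\omega$ affinely, and put $\Phi(x)=x-u(x)$.

**Lemma 1.** *If $\Phi$ vanishes somewhere on a simplex of any dimension, then $\xi_\omega$ is good for some vertex $\omega$ of that simplex.*

*Proof.* If $\Phi(x)=0$, then $x\in S$ and $r(x)=x$. Fix a vertex $\omega_0$. If no vertex has a good pair, (4) gives $\varphi(x,y_{\omega_0},u_\omega)<-\varepsilon+2nh=0$ for every vertex $\omega$. Since $x$ is a convex combination of the $u_\omega$, quasiconvexity gives $\varphi(x,y_{\omega_0},x)<0$. This contradicts $\eta(x,x)=0$. ∎

Lemma 1 permits a bisection by degree, in the manner of [2, 3]. For a set $\Omega$ of $n$-simplices, consider the Brouwer degree of $\Phi$ at 0 on the interior of their union. Suppose that we have tested the vertices of all facets between $\Omega$ and the other simplices without finding a good pair. The degree is then defined, by Lemma 1 and because $S\subset\operatorname{int}Q$. It is also known, since moving the remaining $u_\omega$ within $S$ creates no zero on the boundary.

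The whole triangulation has degree 1. If we split a set of nonzero degree in two and test the vertices of the facets between the parts, we find either a good pair or a part of nonzero degree. By Lemma 1, every set of nonzero degree has a vertex with a good pair.

**Theorem 1.** *There are deterministic algorithms which find*

(i) *an $\varepsilon$-solution with $O(\varepsilon^{-(n+p-1)})$ evaluations;*

(ii) *a relaxed $\varepsilon$-solution with $O(\varepsilon^{-(2n-2)})$ evaluations, the constant being independent of $p$;*

(iii) *an $\varepsilon$-solution with $O(\varepsilon^{-3/2})$ evaluations, if $(n,p)=(2,1)$.*

*Proof.* (i) Put $\delta=h/5$. By Cellina's approximation theorem [7], there is a continuous $v:S\to C$ whose graph lies within $\delta$ of the graph of $V$. Let $\Xi$ be a maximal $\delta$-separated subset of the graph of $V$. Triangulate $Q$ so that $\Psi(x)=(r(x),v(r(x)))$ varies by at most $\delta$ on each simplex, and choose $\xi_\omega\in\Xi$ within $2\delta$ of $\Psi(\omega)$. Then (4) holds. No point of $\Xi$ needs to be evaluated twice.

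Assign to each $n$-simplex the value of $\Psi$ at its barycenter. Let $\Omega$ consist of the simplices assigned to a box, initially $[0,1]^{n+p}$, and halve the box in each coordinate in turn. When the longest side is $s\ge\delta$, the pairs to be tested lie within $3\delta$ of the cut, so there are $O((s/\delta)^{n+p-1})$ of them. The sum over all cuts is $O(\delta^{-(n+p-1)})$. When $s<\delta$, only $O(1)$ pairs remain.

(ii) Take the standard triangulation of a dyadic grid on $Q$ of mesh $\delta$, where $\delta$ is a small multiple of $\varepsilon/n$. As in [8], choose $v(\omega)\in V(r(\omega))$ at the vertices and interpolate affinely. Then $v$ is $(n/\delta)$-Lipschitz and $v(x)\in V_{n\delta}(r(x))$. On a second dyadic grid, of mesh between $h\delta/(2n)$ and $h\delta/n$, the pairs $(r(\omega),v(\omega))$ form a test scheme. Halving $Q$ along grid hyperplanes takes $O((h\delta)^{-(n-1)})$ tests.

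(iii) Take $v$ as in (ii), with $h/12\le\delta\le h/6$. Cut each triangle on which $v$ is not constant along the lines $v\in\delta Z$, and triangulate the pieces without new vertices. This gives $O(\delta^{-3})$ triangles, on each of which $v$ varies by at most $\delta$.

The image of a connected set under $V$ is connected, hence an interval. For each vertex $\omega$ we therefore have $v(\omega)\in V(x_\omega)$ for some $x_\omega$ within $2\delta$ of $r(\omega)$. The pairs $(x_\omega,v(\omega))$ satisfy (4).

The adjacency graph of any $m$ of the triangles is planar and has degree at most 3. By the Lipton–Tarjan theorem [9], deleting $O(\sqrt m)$ of them leaves two mutually nonadjacent sets of size at most $2m/3$. Unless $m=O(1)$, we can thus split the triangles into parts of size at most $3m/4$ with $O(\sqrt m)$ common edges. The total cost is $O(\delta^{-3/2})$. ∎

Separators were used in this way for Sperner's lemma by Friedl, Ivanyos, Santha and Verhoeven [10].

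## 3. A Path Search Problem

Write $[N]=\{0,\dots,N-1\}$, where $N=R^2$ and $R$ is a large even integer. Fix $q\in\{0,p\}$, with $q=0$ if $n=2$. For each $1\le i\le q$, fix an index $j(i)\in\{1,\dots,n-1\}$. Elements $\ell\in[N]^q$ are *lanes*, and elements $b\in[N]^{n-1}$ are *labels*.

Each lane has its own copy of $R^n$, with coordinates $(t,w)$. We call $t$ the time. The *cells* of the lane are the cubes $[k,k+1]\times(b+[0,1]^{n-1})$, where $b$ is a label and $3\le k<T$ is an integer. The interval $[3,T]$ will be divided into $O(1)$ *stages*. Each is a *mixing stage* of length $N$ or an *$i$-shift* of length $30N$, so that $T=O(N)$.

The *network* is the graph on the cells with the following edges.

- Within one stage and lane, cells with a common facet are adjacent, except that in a shift they must also have the same label.
- The last cell of a stage with lane $\ell$ and label $b$ is adjacent to the first cell of the next stage with label $b$ and lane $\ell'$. Here $\ell'=\ell$ after a mixing stage, and $\ell'=\ell+b_{j(i)}e_i$ after an $i$-shift, provided that this is a lane.

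Each mixing stage is assigned one direction $j$. If $b,b'$ agree outside coordinate $j$, we cross the stage from $b$ to $b'$ as follows: advance $b_j$ cells in time, change the $j$th coordinate monotonically to $b'_j$, and advance to the next stage. An edge in the time direction is used only if its label is $b$ or $b'$. An edge in direction $j$ determines $b$.

By König's edge-colouring theorem, a permutation of a product of two finite sets is a composite of three permutations, which change only the first, the second and the first factor, respectively (see [11]). Hence $2n-3$ mixing stages can carry out any fixed permutation of the labels, with each edge used by at most two of the paths.

Write a label in base $R$ as $(d,\tau)$, where $d\in[R]^D$, $D=2n-3$ and $\tau\in[R]$. We combine stages into two kinds of *steps*.

- *Digit step $\nu$* rearranges the digits so that $d_\nu+R\tau$ is the first coordinate, applies a mixing stage in direction 1, and undoes the rearrangement. It joins $(\ell,d,\tau)$ to $(\ell,d',\tau')$ whenever $d,d'$ agree outside digit $\nu$.
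- *Shift step $i$* rearranges the digits so that $d_1+Rd_2$ is coordinate $j(i)$, applies an $i$-shift, undoes the rearrangement, and ends with the stages of a digit step, used only to change $\tau$. It joins $(\ell,d,\tau)$ to $(\ell+(d_1+Rd_2)e_i,d,\tau')$.

A *block* consists of digit steps $1,\dots,D$. The network consists of $q+1$ blocks, separated by shift steps $1,\dots,q$ and followed by one last mixing stage. The initial cells of the steps and of the last stage are *ports*. The $R$ ports with the same time, $\ell$ and $d$ form a *bundle*. The paths across one step described above are *links*. They have the following property.

(L) *For each edge there is a set of at most two ports such that every link using the edge has an end in that set.*

A *chain* is a sequence of distinct ports in which consecutive ports are joined by a link, traversed in either direction. Its *flow* $f$ assigns to each oriented edge the net number of traversals. By (L), $|f|\le4$. Let $o$ be the port with time 3, lane 0 and label 0.

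**Lemma 2.** *A randomized algorithm which finds the last port of any chain starting at $o$, by reading values of its flow, must read $\Omega(N^{n+q-1})$ edges.*

*Proof.* Put $J=N^qR^D$. A *terminal* is a bundle at the first port time with lane in $[N/2]^q$. A *summit* is a bundle at the last port time with lane in $(N/2+[N/2])^q$.

We join a terminal $(\ell,d^0)$ to a summit $(\ell^*,d^{q+1})$ by a random *route* through bundles. For $1\le i\le q$, choose $d^i$ uniformly subject to $d^i_1+Rd^i_2=\ell_i^*-\ell_i$. For $1\le i\le q+1$, the $i$th block changes $d^{i-1}$ into $d^i$, one digit at a time.

If the terminal and the summit are independent and uniform, then $(\ell,d^0,\dots,d^{q+1})$ is uniform on a subset of density $4^{-q}$ in $[N]^q\times([R]^D)^{q+2}$. Under the uniform law on the whole product, the current word $d$ is uniform at each port time, and given all the words the current lane is a translate of $\ell$. Hence the route visits any given bundle with probability at most $4^q/J$.

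Put $k=\lfloor RJ/(100\cdot4^q)\rfloor$, which has order $N^{n+q-1}$. Let $s_0$ be the bundle of $o$, and let $s_1,\dots,s_k$ be independent uniform terminals. The $i$th *segment* goes from $s_{i-1}$ to a fresh uniform summit and back to $s_i$, along two fresh routes. The segments form a walk with $2k$ routes.

Apart from the first route, the routes of a given parity are independent. The probability that $R/2$ of them visit a given bundle is at most

$$\binom{k}{R/2}\Big(\frac{4^q}{J}\Big)^{R/2}\le4^{-R}.$$

There are $O(J)$ bundles, so with probability $1-o(1)$ none receives more than $R-1$ noninitial visits. In that case, give the initial visit the port $o$. Give the other visits to each bundle distinct values $\tau\in\{1,\dots,R-1\}$, uniformly and independently for different bundles. This defines a random chain with flow $f$.

Independently choose a uniform pair $1\le i<j\le k$, and delete segments $i$ and $j$, keeping their ends. Three chains $A_0,A_1,A_2$ remain, in this order. Let $f'$ be their total flow.

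The numbers of segments in the three walks form a uniform triple of nonnegative integers with sum $k-2$. Given these numbers, the walks through bundles are independent, and the last two are generated by the same rule. A uniform injection also restricts to a uniform injection. Thus, outside an event of probability $o(1)$, our experiment can be coupled to one in which ports are assigned directly to the three walks. In that experiment, exchanging $A_1$ and $A_2$ preserves the law and leaves $f'$ unchanged. The last ports of $A_1$ and $A_2$ are distinct. Consequently a deterministic algorithm run on $f'$ names the last port of $A_2$ with probability at most $1/2+o(1)$.

Suppose that the algorithm reads at most $k/100$ edges. By (L), the edges that it reads on $f$ are used by at most $4k/100$ segments. With probability at least $0.92$ none of these is deleted, and then the runs on $f$ and $f'$ coincide. Its success probability on $f$ is therefore at most $0.58+o(1)$. Averaging over random choices gives the same bound for a randomized algorithm. ∎

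Long random paths were used for the Brouwer problem in [4], and routing through a random intermediate point is due to Valiant and Brebner [12]. The deletion argument is related to the sensitivity argument of Göös and Pitassi [13] for Tseitin formulas.

## 4. Lower Bounds

In this section $S$ is a cube and $\eta(u,x)=u-x$. Following the idea of [2], we first turn a chain starting at $o$ into a vector field which can be small only at the end of the chain.

Put $e_0=(1,0,\dots,0)\in R^n$ and $\bar w=(\frac12,\dots,\frac12)\in R^{n-1}$. Define

$$B(w)=\Big(-\cos\pi\rho,\ \sin(\pi\rho)\frac{w-\bar w}{\|w-\bar w\|_2}\Big),\qquad \rho=\min\{1,4\|w-\bar w\|_2\},$$

with $B(\bar w)=-e_0$. For each coordinate direction and each integer $|k|\le4$, fix a Lipschitz map from a facet perpendicular to that direction into the Euclidean unit sphere. It is to equal $e_0$ within $1/4$ of the relative boundary, and to have degree $k$ when the facet is oriented as an upper face of a cube. For $k=0$ take the constant $e_0$. For $k=1$ in the time direction take $B$, orienting the sphere accordingly.

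On each facet of a cell, put the map whose degree is the flow across it in the positive direction, or zero if there is no edge. On the lower time facet of $o$ put $B$ instead. The resulting map on the boundary of a cell has degree zero unless the cell is the last port.

By Hopf's theorem and Lipschitz approximation, each boundary map of degree zero has a Lipschitz extension into the sphere. In shifts we take the extension independent of $t$. In the last port we extend into the unit ball. Only finitely many boundary maps occur, and we fix their extensions in advance.

We obtain fields $F_\ell(t,w)$ which are $O(1)$-Lipschitz in each stage. Put $F_\ell=e_0$ outside the cells for $t\ge3$. In a shift, $F_\ell=e_0$ whenever a coordinate of $w$ is within $1/4$ of an integer. For $0\le t\le3$, put $F_0=B(w)$ and $F_\ell=e_0$ for $\ell\ne0$. Finally, with "clip" denoting coordinatewise truncation to $[-1,1]$, put

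$$F_0(t,w)=B(w)+\operatorname{clip}(-t)\,\big(0,\operatorname{clip}(w-\bar w)\big)\qquad(t\le0). \tag{5}$$

It is convenient to work on the enlarged cubes $S=[-\Lambda,\Lambda]^n$ and $C=[-\Lambda,\Lambda]^p$, where $\Lambda\ge2$. Write $x=(t,z)$. We say that $X\subset S\times C$ *carries the network* if there are maps $M_f:X\to R^n$, one for each flow of a chain starting at $o$, with the following properties.

(a) $|M_f|\le2$ and $M_f$ is $O(1)$-Lipschitz. On any set of diameter at most 1, it is determined by the values of $f$ on $O(1)$ edges which depend only on that set.

(b) Each $(x,y)\in X$ has one of three types, where the type and the data $\ell,t',w$ do not depend on $f$:

- I. $t\ge0$ and $M_f(x,y)=e_0$.
- II. $|x|\le\Lambda/2$ and $M_f(x,y)=F_\ell(t',w)$ with $t'\ge0$.
- III. $t\le0$ and $M_f(x,y)=F_0(t,w)$, where for every $j$

$$z_j<-\Lambda/2\ \Rightarrow\ w_j\le0,\qquad z_j>\Lambda/2\ \Rightarrow\ w_j\ge1. \tag{6}$$

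**Lemma 3.** *There is a constant $0<c_0<1/100$ with the following property. If $X$ carries the network and $\varepsilon\le c_0/\Lambda$, then, after rescaling to the unit cubes, a randomized algorithm needs $\Omega(N^{n+q-1})$ evaluations to find a good pair in $X$.*

*Proof.* Let $K\ge8$ be a Lipschitz constant in (a). Extend each component of $M_f$ by McShane's formula [14], truncated at 2:

$$M_i(\xi)=\min\Big\{2,\ \inf_{\xi'\in X}\big(M_{f,i}(\xi')+K|\xi-\xi'|\big)\Big\}.$$

Only points $\xi'$ within $1/2$ of $\xi$ matter, so an evaluation can be simulated by reading $O(1)$ edges. After rescaling, $M/(2K\Lambda)$ is 1-Lipschitz and bounded by 1.

Put $\theta=1/(20n)$ and $c_0=\theta/(8K)$. In the enlarged coordinates, a good pair satisfies $\langle M,u-x\rangle\ge-\theta\Lambda/2$ for all $u\in S$. Hence, for each coordinate $i$,

$$M_i>\theta\ \Rightarrow\ x_i<-\Lambda/2,\qquad M_i<-\theta\ \Rightarrow\ x_i>\Lambda/2. \tag{7}$$

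This excludes type I.

Suppose that the pair has type III. The time component in (7) gives $\cos\pi\rho\le\theta$, so $\|w-\bar w\|_2\ge1/12$. Choose $j$ with $|w_j-\frac12|\ge\|w-\bar w\|_2/\sqrt n$. Each of the two terms in the $z_j$-component of (5) is zero or has the sign of $w_j-\frac12$. By (6) and (7), their sum has modulus at most $\theta$.

If $t\le-1$, however, the second term has modulus at least $1/(12\sqrt n)>\theta$. If $t>-1$, then (7) gives $|\cos\pi\rho|\le\theta$, and the first term has modulus at least $1/(2\sqrt n)>\theta$. So type III is excluded as well.

The pair therefore has type II, and $|M|\le\theta$ by (7). This is possible only inside the last port, which the pair thus identifies. Lemma 2 completes the proof. ∎

Our next lemma gives a way to carry the network with $q=p$. Put $\Lambda=2T+100N$, fix $m\le\min\{p,n-1\}$, and regroup the variables as

$$a=(z_1,\dots,z_m,y_{m+1},\dots,y_p),\qquad w=(y_1,\dots,y_m,z_{m+1},\dots,z_{n-1}).$$

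The cells with lane $\ell$ and label $b$ will be placed at $a=16\ell+\alpha_b(t)$. The *displacement* $\alpha_b(t)\in R^p$ is zero outside the shifts. During an $i$-shift it is 1-Lipschitz, is bounded by $16N$, and moves from $0$ to $16b_{j(i)}e_i$.

Call $(x,y)$ *active* if $0\le t\le T$, $w\in(0,N)^{n-1}$, and, when $t$ lies in a closed shift interval, no coordinate of $w$ is within $1/4$ of an integer. For an active pair put $b=\lfloor w\rfloor$.

**Lemma 4.** *The set $X$ carries the network if the following conditions hold.*

(A) *If $(x,y)\in X$ is active and $|a-16\ell-\alpha_b(t)|<1$ for a lane $\ell$, with $\ell=0$ when $t\le3$, then this distance is at most $1/2$.*

(B) *If $(x,y)\in X$ and $t\le0$, then (6) holds, and $w\in(0,1)^{n-1}$ implies $|a|\le1/2$.*

*Proof.* Let $\beta:R^p\to[0,1]$ be 2-Lipschitz, equal to 1 for $|a|\le1/2$ and to 0 for $|a|\ge1$. For $t\ge0$ put

$$M_f=e_0+\sum_\ell\beta\big(a-16\ell-\alpha_{\lfloor w\rfloor}(t)\big)\big(F_\ell(t,w)-e_0\big),$$

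where the sum is zero if $w\notin(0,N)^{n-1}$. For $t\le0$ use (5), with $B(w)$ replaced by $e_0+\beta(a)(B(w)-e_0)$.

At most one term of the sum is nonzero. Where $\alpha_{\lfloor w\rfloor}$ jumps as a function of $w$, the fields equal $e_0$. At the ends of the stages the formulas agree, by the adjacency rule of the network. Thus $M_f$ is continuous and piecewise $O(1)$-Lipschitz on $S\times C$. A set of diameter 1 involves $O(1)$ cells, so (a) holds.

For $t\ge0$, inactive pairs have type I, and (A) shows that active pairs have type I or II. For $t\le0$, (B) gives type III. ∎

For a function $g:R^n\to[0,\Lambda/2]^p$, let $V_g(x)=\prod_j[\underline g_j(x),\overline g_j(x)]$, where $\underline g_j$ and $\overline g_j$ are the lower and upper semicontinuous envelopes of $g_j$. This multifunction is upper semicontinuous. With $U(x)$ the closed ball of radius $1/16$ about $x$, put

$$X_g=\Big\{(x,y)\in S\times C:\ \inf_{U(x)}g_j\le y_j\le\sup_{U(x)}g_j\ \text{ for all } j\Big\}.$$

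If $\varepsilon\le c_0/\Lambda$, then $2\Lambda\varepsilon<1/16$, so every relaxed $\varepsilon$-solution for $V_g$ corresponds to a pair in $X_g$. In each proof below, $N$ is the largest even square for which $\Lambda\le c_0/\varepsilon$.

**Theorem 2.** *Let $n\ge3$ and $p\le n-1$, or let $(n,p)=(2,0)$. A randomized algorithm needs $\Omega(\varepsilon^{-(n+p-1)})$ evaluations to find a relaxed $\varepsilon$-solution.*

*Proof.* We apply Lemma 4 to a set $X_g$, with $m=p$. For $p=0$ there is nothing to construct. Otherwise take $j(1)=2$ and $j(i)=1$ for $i>1$. We shall define sets $E_{\nu,0}\supset\dots\supset E_{\nu,N-1}$ and let $g_\nu(x)$ be the number of them that contain $x$.

For $t\le1$, the set $E_{\nu,k}$ is given by $z_\nu\ge0$. This yields (B). For $t>1$ it is given by $(z_\nu\bmod16)<8$, with the following changes during an $i$-shift.

*Case 1.* $p=1$. If the shift starts at $t_*$, put

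$$\sigma(x)=\min\{(t-t_*-1)_+,\ 16\lfloor z_2\rfloor,\ 16N\}. \tag{8}$$

Let $E_{1,k}$ be given by $((z_1-\sigma(x))\bmod16)<8$, and let $\alpha_b(t)$ be the value of (8) for $\lfloor z_2\rfloor=b_2$.

*Case 2.* $p\ge2$. Put $j=j(i)$, so that $j\le p$ and $j\ne i$. Define functions $\sigma(t)$ and $h_0(t)\le\dots\le h_{N-1}(t)$, which start at zero and move at unit speed, by this schedule. After one time unit, all the $h_k$ rise together to 4. Then, for $k=0,\dots,N-1$ in turn, $h_k$ falls to 0, after which $\sigma$ increases by 16. The schedule ends more than one time unit before the shift does.

Let $\chi(z_j)$ be 1 if $2\le(z_j\bmod16)<10$, and 0 otherwise. Put

$$E_{j,k}=\{h_k(t)\le(z_j\bmod16)<8\},\qquad E_{i,k}=\{((z_i-\chi(z_j)\sigma(t))\bmod16)<8\},$$

$$\alpha_b(t)=h_{b_j}(t)\,e_j+\min\{\sigma(t),16b_j\}\,e_i.$$

Thus the region $\chi=1$ slides in direction $i$, and the cells with label $b$ leave it after $b_j$ periods.

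We verify (A) in both cases. Let $(x,y)$ and $\ell$ be as in (A), and extend $\alpha_b$ as a constant beyond the ends of the stage containing $t$. On $U=U(x)$ consider

$$\lambda_\nu(x')=z'_\nu-16\ell_\nu-\alpha_{b,\nu}(t'),\qquad x'=(t',z'),\quad \nu\le p.$$

These functions are 2-Lipschitz and have modulus less than $9/8$. We claim that

$$E_{\nu,b_\nu}\cap U=\{x'\in U:\lambda_\nu(x')\ge0\}. \tag{9}$$

This is immediate from the definitions, except for $\nu=i$ during an $i$-shift. In Case 1 it then holds because $\lfloor z_2'\rfloor=b_2$ on $U$. In Case 2 we need $\chi(z_j')\sigma(t')\equiv\alpha_{b,i}(t')\pmod{16}$ on $U$. There are four phases.

- Before $h_{b_j}$ reaches 4, we have $\sigma=0$.
- While $h_{b_j}=4$, the bound on $\lambda_j$ gives $\chi=1$, and $\sigma\le16b_j$.
- While $h_{b_j}$ falls, we have $\sigma=16b_j$.
- Afterwards the bound on $\lambda_j$ gives $\chi=0$, and $\alpha_{b,i}=16b_j$.

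The congruence holds in each phase, which proves (9).

Next, $U$ meets both $E_{\nu,b_\nu}$ and its complement. In a shift this follows from $b_\nu<y_\nu<b_\nu+1$ and the definition of $X_g$. Outside the shifts it follows because $0<y_\nu<N$ and $g_\nu$ takes only the values 0 and $N$ on $U$. By (9), $\lambda_\nu$ has a zero in $U$, so $|\lambda_\nu(x)|\le1/8$. This is (A). Since $\Lambda=O(N)$, Lemma 3 gives the theorem. ∎

When $y\in V(x)$ is required exactly, many lanes can share almost the same value of $x$, and the restriction on $p$ disappears.

**Theorem 3.** *For $n\ge3$ and every $p\ge0$, a randomized algorithm needs $\Omega(\varepsilon^{-(n+p-1)})$ evaluations to find an $\varepsilon$-solution.*

*Proof.* By Theorem 2 we may assume $p\ge2$. We apply Lemma 4 to the graph of a multifunction $V$, with $m=1$ and $j(i)=2$ for all $i$. Write $y=(y_1,y')$, so that $a=(z_1,y')$.

In an $i$-shift put $\Gamma(x)=16Z^p+\sigma(x)e_i$, with $\sigma$ as in (8), and let $\alpha_b(t)$ be the value of $\sigma e_i$ for $\lfloor z_2\rfloor=b_2$. At other times put $\Gamma(x)=16Z^p$. This translated lattice moves continuously outside the closed set $\Sigma$ on which $t$ belongs to a closed shift interval and $z_2\in Z$. Put $V=C$ on $\Sigma$.

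Choose a linear form $\psi$ on $R^{p-1}$ which is injective on $Z^{p-1}$ and satisfies $|\psi(y')|\le1/8$ for $|y'|\le\Lambda$. Choose $0<\delta\le1/24$ with $3\delta<|\psi(y')|$ for all nonzero $y'\in16Z^{p-1}$ with $|y'|\le2\Lambda$. Let $H:R^{p-1}\to[0,N]$ be continuous, equal to $N$ for $|y'|\le\Lambda/2$ and to 0 for $|y'|\ge\Lambda-8$.

Let $t\ge3$ and $x\notin\Sigma$. For $\gamma=(\gamma_1,\gamma')\in\Gamma(x)$ with $|\gamma'|<\Lambda-8$, put

$$\lambda=(z_1-\gamma_1-\psi(\gamma'))/\delta.$$

By the choice of $\psi$ and $\delta$, at most one such $\gamma$ has $0<\lambda<3$. If there is one, let $V(x)$ consist of the point

$$y_1=H(\gamma')\min\{\lambda,1,3-\lambda\},\qquad y'=\gamma'+8\min\{1,(\lambda-1)_+\}\,e', \tag{10}$$

where $e'$ is the first unit vector of $R^{p-1}$. Otherwise put $V(x)=\{0\}\times[-\Lambda,\Lambda]^{p-1}$.

For earlier times we modify this rule. For $2<t<3$, multiply $y_1$ in (10) by $t-2$ when $\gamma\ne0$. For $t\le2$, retain only $\gamma=0$, and replace the number 3, in the condition on $\lambda$ and in (10), by $2+1/(t-1)$ if $t>1$ and by $\infty$ if $t\le1$.

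Outside $\Sigma$, the region in which (10) applies is open. The point (10) is continuous there, and $y_1$ tends to 0 at the boundary of the region. Hence $V$ has a closed graph. Its values are nonempty, compact and convex.

For $t\le0$ we have $y_1=0$ if $z_1\le0$, and $y_1=N$ if $z_1\ge\delta$. In between, $y'=0$. This gives (B).

Now let $(x,y)$ and $\ell$ be as in (A), and put $\gamma^0=16\ell+\alpha_b(t)\in\Gamma(x)$. Since $x\notin\Sigma$ and $y_1>0$, the point $y$ is given by (10) for some $\gamma$. If $t\le2$, then $\gamma=\gamma^0=0$. Otherwise $|a-\gamma|\le8$ and $|a-\gamma^0|<1$, so again $\gamma=\gamma^0$.

The height factor in (10) is therefore $N$. As $y_1<N$, either $\lambda<1$ or $\lambda>2$. The latter gives $y'=\gamma'+8e'$, contrary to $|a-\gamma^0|<1$. So $\lambda<1$, $y'=\gamma'$ and $|a-\gamma^0|\le1/4$. This proves (A), and Lemma 3 applies. ∎

For $n=2$ we use a single lane and fold it into a smaller square.

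**Theorem 4.** *Let $n=2$. To find a relaxed $\varepsilon$-solution, a randomized algorithm needs $\Omega(\varepsilon^{-2})$ evaluations if $p=2$, and $\Omega(\varepsilon^{-3/2})$ if $p=1$.*

*Proof.* Take $q=0$. There is one field $F=F_0$ on $R^2$, and for $t\ge0$ it equals $e_0$ outside $[0,T)\times(0,N)$. By Lemma 3, it suffices to carry the network on a set $X_g$ with $\Lambda=O(N^{1/2})$ or $\Lambda=O(N^{2/3})$, respectively.

For positive integers $H,W$, let $s(z)=H$ if $0\le z<16W$ and $(z\bmod16)<8$, and let $s(z)=0$ otherwise. Let $Y$ consist of the pairs $(z,y)$ with $y$ between the infimum and the supremum of $s$ on $[z-1,z+1]$. On $Y$ define

$$\mu(z,y)=\begin{cases}0,&z\le-4,\\ 2kH+y,&|z-16k|\le4,\ k\in[W],\\ 2(k+1)H-y,&|z-16k-8|\le4,\ k\in[W],\\ 2WH,&z\ge16W-4.\end{cases}$$

Neighbouring formulas agree on $Y$ at distance less than 3 from their junction. Hence

$$|\mu(z,y)-\mu(z',y')|\le|y-y'|\qquad\text{if } |z-z'|\le2. \tag{11}$$

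*Case 1.* $p=2$. Take $H=W=\lceil\sqrt{T+N}\rceil$, $\Lambda=40W$ and $g(t,z)=(s(t-4),s(z))$. On $X_g$ put

$$M_f(x,y)=F\big(\min\{t,0\}+\mu(t-4,y_1),\ \mu(z,y_2)\big).$$

Property (a) follows from (11) and the boundedness of $F$. Pairs with $t\le0$ have type III. The others have type II if $|x|\le\Lambda/2$, and type I if not.

*Case 2.* $p=1$. Take $H=\lceil N^{2/3}\rceil$, $W=\lceil N^{1/3}\rceil$ and $P=20W$. Draw a serpentine curve of length $T+P$ which starts at the origin along the positive $t$-axis. It consists of segments parallel to that axis, of length of order $N^{2/3}$ except perhaps for the last, joined by semicircles of radius $4P$. After the first segment it stays in $t\ge10P$. There are $O(N^{1/3})$ segments. The band of half-width $P$ about the curve therefore lies in $|x|\le\Lambda/2$ for some $\Lambda=O(N^{2/3})$ with $\Lambda\ge2H$.

On the band, let $t'$ be arc length along the curve and $\zeta$ the signed normal coordinate. Extend these coordinates by $(t',\zeta)=(t,z)$ to the half-plane $t\le P$. They are locally 2-Lipschitz on the union $\Delta$ of the band and the half-plane. Put $g=s(\zeta)$ on $\Delta$ and $g=0$ elsewhere. For $(x,y)\in X_g$, put

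$$M_f(x,y)=F(t',\mu(\zeta,y))$$

if the unit ball about $x$ lies in $\Delta$, in which case $(\zeta,y)\in Y$. Otherwise put $M_f=e_0$.

At points of $\Delta$ within distance 3 of its complement, we have $t'\ge0$ and either $t'\ge T$ or $\zeta\notin[-4,16W]$. So $M_f=e_0$ there, and (11) again gives (a). Pairs with $t\le0$ have type III. Those with $t\ge0$ have type I or II in the band, and type I outside it. ∎

Adding constant coordinates to $V$ preserves each lower bound. Since every $\varepsilon$-solution is a relaxed one, Theorems 1–4 give

**Corollary 1.** *For deterministic and randomized algorithms alike, the complexity of finding a relaxed $\varepsilon$-solution is $\Theta(\varepsilon^{-\kappa(n,p)})$ for all $n\ge2$, $p\ge0$. The complexity of finding an $\varepsilon$-solution is $\Theta(\varepsilon^{-(n+p-1)})$ if $n\ge3$ or $p=0$, and $\Theta(\varepsilon^{-3/2})$ if $(n,p)=(2,1)$.*

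The case $p=0$ recovers the orders found in [2–4]. We do not know the exponent for unrelaxed solutions when $n=2$ and $p\ge2$.

## 5. Applications

In [1, Section 4], the multifunction is the set of maximizers of a function $L(x,y)$ concave in $y$. We now show that the exponent (3) persists for multifunctions of this kind, when the optimality condition for $y$ is also imposed to accuracy $\varepsilon$. The map $M$ remains a general Lipschitz map and is not required to equal $\nabla_xL$.

Let $S=[0,1]^n$ and $C=[0,1]^p$, and let $G:S\times C\to R^p$ be 1-Lipschitz and monotone in $y$. We seek $(x,y)\in S\times C$ with

$$\langle M(x,y),u-x\rangle+\langle G(x,y),v-y\rangle\ge-\varepsilon\qquad\text{for all }(u,v)\in S\times C. \tag{12}$$

**Theorem 5.** *Let $n\ge2$ and $p\ge1$, and let $G$ be known. The deterministic and randomized worst-case numbers of evaluations of $M$ needed to solve (12) are $\Theta(\varepsilon^{-\kappa(n,p)})$. The lower bound holds even for $G=-\nabla_yL$ with $L$ concave and separable in $y$.*

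*Proof.* Put $\delta=\varepsilon/(2p)$. Let $y(x)$ be the unique solution of the variational inequality on $C$ for the strongly monotone map $y\mapsto G(x,y)+\delta y$. Adding the inequalities for $x$ and $x'$ gives

$$\|y(x)-y(x')\|_2\le\sqrt p\,|x-x'|/\delta.$$

Also $\langle G(x,y(x)),v-y(x)\rangle\ge-\varepsilon/2$ for $v\in C$. It therefore suffices to find an $(\varepsilon/2)$-solution for $V(x)=\{y(x)\}$. Parts (i) and (iii) of Theorem 1 apply directly. The proof of (ii) applies with the $O(1/\varepsilon)$-Lipschitz map $y\circ r$ in place of the interpolant, and its test pairs then lie on the graph of $V$. This proves the upper bound.

For the lower bound, take $g$ from Theorem 2 or 4 for the accuracy $\varepsilon'=(1+9n)\varepsilon$, with zero coordinates added if necessary. After rescaling to the unit cubes, each $g_j$ has values in $[\frac12,\frac34]$. Let $A_j^-$ and $A_j^+$ be its hypograph and epigraph, and put

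$$G_j(x,y)=\tfrac12\big[\operatorname{dist}((x,y_j),A_j^-)-\operatorname{dist}((x,y_j),A_j^+)\big].$$

This function is 1-Lipschitz, depends only on $(x,y_j)$, and is nondecreasing in $y_j$. Integration gives $G=-\nabla_yL$ with $L$ concave and separable in $y$. The maximizers of $L(x,\cdot)$ form exactly the set $V_g(x)$.

Let $(x,y)$ satisfy (12). If $G_j>0$ then $y_j>\frac12$, and if $G_j<0$ then $y_j<\frac34$. Changing only the coordinate $y_j$, to 0 or to 1, shows that $|G_j|\le4\varepsilon$. One of the two distances is zero, so both are at most $8\varepsilon$. Hence $y_j$ is within $9\varepsilon$ of the interval spanned by the values of $g_j$ on the ball of radius $9\varepsilon$ about $x$.

Without further evaluations, we can therefore find $\tilde y$ with $|\tilde y-y|\le9\varepsilon$ and $(x,\tilde y)$ in the rescaled set $X_g$. Taking $v=y$ in (12) and using the Lipschitz bound on $M$, we see that this pair is good for the accuracy $\varepsilon'$. Lemma 3 gives the lower bound. ∎

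**Corollary 2.** *Let $d\ge4$ and $1\le p<d/2$. Solving a variational inequality on $[0,1]^d$ to accuracy $\varepsilon$, for a 1-Lipschitz map bounded by 1, takes $\Theta(\varepsilon^{-(d-1)})$ evaluations in the worst case, even if the last $p$ components of the map are known and are monotone in the last $p$ variables.*

*Proof.* For $n=d-p$ we have $n\ge3$ and $p\le n-1$, so $\kappa(n,p)=d-1$. Apply Theorem 5. ∎

This is also the order required with no monotonicity assumption, by the case $p=0$ of Corollary 1.

## References

1. J. Parida and A. Sen, A variational-like inequality for multifunctions with applications, *J. Math. Anal. Appl.* **124** (1987), 73–81.
2. M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity* **5** (1989), 379–416.
3. X. Chen and X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, *J. ACM* **55** (2008), Article 13.
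4. X. Chen and S.-H. Teng, Paths beyond local search: A nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088.
5. C. H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis and M. Zampetakis, The computational complexity of multi-player concave games and Kakutani fixed points, arXiv:2207.07557.
6. B. M. Kapron and K. Samieefar, The computational complexity of variational inequalities and applications in game theory, arXiv:2411.04392.
7. A. Cellina, Approximation of set valued functions and fixed point theorems, *Ann. Mat. Pura Appl.* **82** (1969), 17–24.
8. B. C. Eaves, Computing Kakutani fixed points, *SIAM J. Appl. Math.* **21** (1971), 236–244.
9. R. J. Lipton and R. E. Tarjan, A separator theorem for planar graphs, *SIAM J. Appl. Math.* **36** (1979), 177–189.
10. K. Friedl, G. Ivanyos, M. Santha and Y. F. Verhoeven, On the black-box complexity of Sperner's lemma, *Theory Comput. Syst.* **45** (2009), 629–646.
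11. V. E. Beneš, "Mathematical Theory of Connecting Networks and Telephone Traffic," Academic Press, New York, 1965.
12. L. G. Valiant and G. J. Brebner, Universal schemes for parallel communication, *in* "Proc. 13th ACM Symposium on Theory of Computing," 1981, pp. 263–277.
13. M. Göös and T. Pitassi, Communication lower bounds via critical block sensitivity, arXiv:1311.2355.
14. E. J. McShane, Extension of range of functions, *Bull. Amer. Math. Soc.* **40** (1934), 837–842.
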